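# Existence of Approximate Equilibria for All but a Few Limited Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning agents can rarely represent every policy. Bowling and Veloso showed that such limitations can leave a stochastic game without an equilibrium, even when each agent's set of available policies is convex. Their counterexample has two agents. This article asks how far the failure can spread when there are many. Consider a game with $m$ states, horizon $H=1/(1-\gamma)$, and arbitrary convex limitations. We prove three results: (i) some joint policy leaves all but $2H\ln m/\epsilon^2$ agents within $\epsilon$ of a restricted best-response, and $\ln m$ can be replaced by the Shannon capacity of the transition function; (ii) at the same joint policy the number of exceptions is also $O(m^2\ln(mH)/\epsilon^2)$; (iii) for small $\epsilon$, the better of these bounds has the optimal order when either $m\ge 3$ or $H$ is fixed, and is within a logarithmic factor when both grow. The bounds do not depend on the number of agents or actions. They require no symmetry, exploration, or assumption that individual agents have little influence.

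## 1. Introduction

Many multiagent systems consist of a large number of simple agents sharing one environment. Households draw on a common battery, and transmitters compete for a common channel. Such agents are limited: they confuse states, reuse one behavior in many situations, or combine a few controllers supplied by a designer. One would still like them to settle on policies that they have no reason to change.

Bowling and Veloso (2004) modeled a limitation as a *restricted policy space*, and called a joint policy a *restricted equilibrium* if no agent can improve within its own space. In matrix games, convexity of the spaces guarantees such an equilibrium. In stochastic games it does not, as they showed with a three-state example due to Zinkevich. They recovered existence by strong assumptions on the limitations, the transitions, or the rewards.

The counterexample shows that some agent may have to be dissatisfied. It does not say how many. In a system of a million agents, ten agents that want to change policy are a very different matter from half a million. Can convex limitations keep a large part of a population away from equilibrium? If not, what property of the game bounds the number?

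We show that the number is bounded by the amount of information that actions can put into the state. Let $g_i$ be the most that agent $i$ could gain by changing policy within its limitation. Every discounted game with convex limitations has a joint policy with

$$\sum_i g_i^2\;\le\;\min\left\{2\gamma HC,\;\;32(m-1)^2\ln(2mH)\right\},$$

where $C\le\ln m$ is the capacity of the transition function. For a fixed discount factor and a fixed $\epsilon$, forcing $k$ agents to have $g_i>\epsilon$ therefore takes exponentially many states. For a fixed number of states, it takes an exponentially long horizon. We construct games showing that, for small $\epsilon$, either resource is also sufficient.

Section 2 fixes the model. Section 3 identifies the joint policies at which the bounds hold. Section 4 contains the upper bounds and the games that match them. Section 5 draws a consequence for learning algorithms, Section 6 discusses earlier work, and Section 7 concludes.

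## 2. Stochastic Games

A *stochastic game* is a tuple $(n,\mathcal S,\mathcal A_{1\ldots n},T,R_{1\ldots n})$ with $n$ agents, a set $\mathcal S$ of $m$ states, and finite action sets $\mathcal A_i$. When the joint action $a$ is played in state $s$, agent $i$ receives $R_i(s,a)\in[0,1]$, and the next state is $s'$ with probability $T(s,a,s')$.

### 2.1 Policies and Reward Formulations

A policy $\pi_i$ assigns a distribution over $\mathcal A_i$ to each state. A joint policy $\pi$ determines a transition matrix $P^\pi$ and, for each agent, a column vector $r_i^\pi$ of expected immediate rewards. Distributions over states are row vectors. In both formulations below, the value to agent $i$ is

$$V_i^\pi=d^\pi r_i^\pi\in[0,1]$$

for a distribution $d^\pi$ that depends continuously on $\pi$.

**Discounted Reward.** We are given an initial state $s_0$ and a discount factor $\gamma\in(0,1)$. Writing $\delta_{s_0}$ for the point mass at $s_0$, we set $d^\pi=(1-\gamma)\delta_{s_0}(I-\gamma P^\pi)^{-1}$. The *horizon* is $H=1/(1-\gamma)$.

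**Average Reward.** We assume that every $P^\pi$ is irreducible, and $d^\pi$ is its stationary distribution. The role of the horizon is played by $D$, the largest expected time to reach one state from another under any joint policy.

### 2.2 Limitations

Agent $i$ is confined to a non-empty compact set of policies $\overline\Pi_i$, and $\overline\Pi$ is the product of these sets. We say that the game has *convex limitations* if every $\overline\Pi_i$ is convex. State aliasing, forced exploration, and linearly parameterized policies all give convex sets. An extreme case is a *blind* agent, which must use the same mixed action in every state. A space is *statewise convex* if it is a product, over states, of convex sets of mixed actions.

**Definition 1** *The gap of agent $i$ at $\pi\in\overline\Pi$ is*

$$g_i(\pi)=\max_{\pi_i'\in\overline\Pi_i}V_i^{\langle\pi_i',\pi_{-i}\rangle}-V_i^\pi .$$

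*The maximizers form the restricted best-response set $\overline{\mathrm{BR}}_i(\pi_{-i})$. The agent is $\epsilon$-dissatisfied if $g_i(\pi)>\epsilon$.*

A restricted equilibrium is a joint policy at which all gaps vanish. If $\sum_i g_i^2\le K$, then at most $K/\epsilon^2$ agents are $\epsilon$-dissatisfied, and the mean gap is at most $\sqrt{K/n}$.

### 2.3 Capacity

We write $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information, both with natural logarithms.

**Definition 2** *The capacity $C$ of a game is the maximum of $I(a;s')$, where $s'\sim T(s,a,\cdot)$, over all states $s$ and all product distributions of the joint action $a$.*

If every state has at most $B$ possible successors, then $C\le\ln B$. In particular, $C\le\ln m$.

We use Pinsker's inequality $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$ and the data processing inequality (Cover & Thomas, 2006). We also use the fact that, if $q$ is a product distribution and $p$ has marginals $p_i$, then

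$$\sum_i\mathrm{KL}(p_i\|q_i)\le\mathrm{KL}(p\|q).\tag{1}$$

The difference between the two sides is the relative entropy of $p$ from the product of its marginals.

## 3. Blended Equilibria

Some assumption on the limitations is needed before the number of dissatisfied agents can be bounded.

**Fact 1** *Without convexity, a one-state game can force half of the agents to have gap one.*

**Proof.** Divide the agents into pairs. Let each pair play matching pennies with rewards zero and one, and allow only deterministic policies. The loser in each pair has gap one. □

With convexity, we can use the fixed points of the convexified best-response map. This is a standard device, going back at least to Starr (1969).

**Definition 3** *A joint policy $\pi\in\overline\Pi$ is a blended equilibrium if each $\pi_i$ lies in the convex hull of $\overline{\mathrm{BR}}_i(\pi_{-i})$.*

Each agent in a blended equilibrium follows one ordinary policy from its own restricted space. It acts as if it drew a best-response afresh at every step, and so needs no memory of an initial draw. The resulting policy need not itself be a best-response.

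**Lemma 1** *Every game with convex limitations has a blended equilibrium. With discounted reward, it can be chosen so that every agent with a statewise convex space has gap zero.*

**Proof.** By continuity and compactness, $\overline{\mathrm{BR}}_i$ has non-empty values and a closed graph. By Carathéodory's theorem, so does its convex hull, whose values lie in $\overline\Pi_i$. Kakutani's theorem applies to the product of these maps.

For the second claim, let an agent with a statewise convex space use instead the set of restricted policies that are optimal from every initial state. By dynamic programming, these are the policies that maximize the expected optimal action value at each state. They form a non-empty convex subset of $\overline{\mathrm{BR}}_i(\pi_{-i})$. This map also has a closed graph, since the value from each state is continuous. Kakutani's theorem applies again. □

We fix some notation for a blended equilibrium $\pi$. Write

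$$\pi_i=\sum_j\lambda_{ij}\pi_{ij},\qquad \pi_{ij}\in\overline{\mathrm{BR}}_i(\pi_{-i}),$$

with finitely many positive weights summing to one. Let $P=P^\pi$ and $d=d^\pi$. Let $P^{ij}$, $d^{ij}$, and $r^{ij}$ be the transition matrix, state distribution, and reward vector of agent $i$ under $\langle\pi_{ij},\pi_{-i}\rangle$.

Immediate rewards are linear in one agent's policy, so $r_i^\pi=\sum_j\lambda_{ij}r^{ij}$. Since every $\pi_{ij}$ attains the best-response value,

$$g_i(\pi)=\sum_j\lambda_{ij}\,(d^{ij}-d)\,r^{ij}.\tag{2}$$

An agent can therefore have a large gap only if committing to one of its components would move the state distribution.

One step of play from a state $s$ can be generated by the following *experiment at $s$*. Each agent independently draws an index $J_i$, equal to $j$ with probability $\lambda_{ij}$, and then an action $a_i$ from $\pi_{iJ_i}(s)$. The next state $s'$ is drawn from $T$. It has law $P(s,\cdot)$, and conditionally on $J_i=j$ it has law $P^{ij}(s,\cdot)$. We write $I_s$ for mutual information in this experiment.

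## 4. Existence of Approximate Equilibria

The next state cannot reveal much about many independent indices at once. We combine this observation with Equation 2 in two ways, and then show that the resulting bounds are essentially the best possible. Limitations are convex throughout this section.

### 4.1 Games of Small Capacity

**Theorem 1** *In the discounted reward formulation, every blended equilibrium $\pi$ satisfies*

$$g_i(\pi)^2\le2\gamma H\sum_s d(s)\,I_s(a_i;s')\quad\text{for each } i,\qquad\text{and}\qquad\sum_i g_i(\pi)^2\le2\gamma HC.$$

**Proof.** Fix $i$ and $j$. Put $P'=P^{ij}$ and $r=r^{ij}-\mathbf 1$, and define

$$k^{ij}(s)=\mathrm{KL}\big(P'(s,\cdot)\,\|\,P(s,\cdot)\big).$$

This is finite because $P\ge\lambda_{ij}P'$. Let $W$ solve $W=(1-\gamma)r+\gamma P'W$. The entries of $r$ and $W$ lie in $[-1,0]$, and $W(s_0)=d^{ij}r$.

Take $\alpha>0$ and set $f=e^{\alpha W}$, with exponentials and inequalities understood entrywise. Jensen's inequality gives

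$$(Pf)(s)\;\ge\sum_{t:\,P'(s,t)>0}P'(s,t)\exp\left(\alpha W(t)-\ln\frac{P'(s,t)}{P(s,t)}\right)\;\ge\;\exp\big(\alpha(P'W)(s)-k^{ij}(s)\big).$$

For $x\le0\le k$ we have $e^{x-k}\ge e^x-k$. Hence $Pf\ge e^{\alpha P'W}-k^{ij}$. Convexity of the exponential also gives $f\le(1-\gamma)e^{\alpha r}+\gamma e^{\alpha P'W}$. Together these yield

$$(I-\gamma P)f\le(1-\gamma)e^{\alpha r}+\gamma k^{ij}.$$

Multiplying on the left by the non-negative vector $Hd=\delta_{s_0}(I-\gamma P)^{-1}$, we obtain

$$e^{\alpha\, d^{ij}r}\le d\,e^{\alpha r}+\gamma H\,d\,k^{ij}.$$

Now use $1+x\le e^x\le1+x+x^2/2$ for $x\le0$. This gives

$$(d^{ij}-d)\,r^{ij}=(d^{ij}-d)\,r\le\frac\alpha2+\frac{\gamma H\,d\,k^{ij}}\alpha .$$

The infimum of the right side over $\alpha$ is $\sqrt{2\gamma H\,d\,k^{ij}}$. By Equation 2 and concavity of the square root,

$$g_i(\pi)^2\le2\gamma H\sum_s d(s)\sum_j\lambda_{ij}k^{ij}(s)=2\gamma H\sum_s d(s)\,I_s(J_i;s').$$

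Data processing gives $I_s(J_i;s')\le I_s(a_i;s')$, which proves the first claim.

The actions are independent. Applying Equation 1 to their joint law given $s'$, and averaging over $s'$, gives $\sum_iI_s(a_i;s')\le I_s(a;s')\le C$. The second claim follows. □

An agent whose action does not affect the transitions has $I_s(a_i;s')=0$, and so has gap zero. Lemma 1 and Theorem 1 thus contain, for discounted reward, Theorems 1–4 of Bowling and Veloso (2004). These cover matrix games, statewise convex spaces, no-control games, and single-controller games.

*Example: Shared Battery.* A million households draw on a battery with 100 charge levels. The rest of the state, such as the weather and the time of day, evolves independently of their actions. However large that part is, $C\le\ln100$. The households may have unrelated rewards and may alias states in different ways. With $\gamma=0.9$, Theorem 1 gives $\sum_ig_i^2<83$, so there is a joint policy with mean gap below $0.01$.

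### 4.2 Games with Few States

Theorem 1 allows small influences to accumulate over the whole horizon. But accumulated influence has to be stored in the state, and a small chain can store little of it. The following lemma makes this precise. Its proof is in Appendix A.

**Lemma 2** *Let $Q$ be an irreducible transition matrix on $m\ge2$ states with stationary distribution $q$. Let $\kappa(s,t)$ be the expected time to travel from $s$ to $t$ and back, with $\kappa(s,s)=0$.*

*(a) $\sum_{s,t}q(s)Q(s,t)\kappa(s,t)\le2(m-1)$.*

*(b) If a transition matrix $Q'$ has stationary distribution $q'$ and $\sum_{s,t}q(s)\,|Q'(s,t)-Q(s,t)|\,\kappa(s,t)\le\frac12$, then $q'\le2q$.*

*(c) If $\|(I-Q)\psi\|_\infty\le1$, then $|\psi(s)-\psi(t)|\le\kappa(s,t)/2$ for all $s,t$.*

**Theorem 2** *Let $m\ge2$. Every blended equilibrium $\pi$ satisfies*

$$\sum_ig_i(\pi)^2\le\begin{cases}32(m-1)^2\ln(2mH)&\text{with discounted reward,}\\[2pt]32(m-1)^2\ln(2D)&\text{with average reward.}\end{cases}$$

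**Proof.** We first put the two formulations in a common form. With average reward, let $Q=P$ and $Q^{ij}=P^{ij}$. With discounted reward, let $\nu$ be the equal mixture of $\delta_{s_0}$ and the uniform distribution, and let

$$Q=\gamma P+(1-\gamma)\mathbf 1\nu,\qquad Q^{ij}=\gamma P^{ij}+(1-\gamma)\mathbf 1\nu .$$

These matrices are irreducible. Call their stationary distributions $q$ and $q^{ij}$. In both formulations $d^{ij}\le2q^{ij}$. In the discounted one, this holds because $q^{ij}=(1-\gamma)\nu(I-\gamma P^{ij})^{-1}$ and $\delta_{s_0}\le2\nu$.

For each $i,j$ there is a vector $\psi$ with

$$\|(I-Q)\psi\|_\infty\le1,\qquad(d^{ij}-d)\,r^{ij}=d^{ij}(Q^{ij}-Q)\psi.\tag{3}$$

With average reward, take a solution of $(I-P)\psi=r^{ij}-(d\,r^{ij})\mathbf 1$ and multiply this equation by $d^{ij}=d^{ij}P^{ij}$. With discounted reward, take $\psi=(I-\gamma P)^{-1}r^{ij}$. Then $(I-Q)\psi=r^{ij}-(1-\gamma)(\nu\psi)\mathbf 1$ is a difference of two vectors with entries in $[0,1]$. Also

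$$d^{ij}r^{ij}=d^{ij}(I-\gamma P^{ij})\psi+\gamma d^{ij}(P^{ij}-P)\psi ,$$

and the first term on the right is $(1-\gamma)\psi(s_0)=d\,r^{ij}$.

Let $\kappa$ denote the commute times of $Q$, and put

$$\eta_{ij}=\sum_{s,t}q(s)\,|Q^{ij}(s,t)-Q(s,t)|\,\kappa(s,t).$$

We claim that $(d^{ij}-d)r^{ij}\le2\eta_{ij}$. If $\eta_{ij}>\frac12$, this holds because the left side is at most one. Otherwise Lemma 2(b) gives $d^{ij}\le4q$. The rows of $Q^{ij}-Q$ sum to zero, so Equation 3 and Lemma 2(c) give

$$(d^{ij}-d)\,r^{ij}=\sum_{s,t}d^{ij}(s)\big(Q^{ij}(s,t)-Q(s,t)\big)\big(\psi(t)-\psi(s)\big)\le2\eta_{ij}.$$

From now on, sums run over pairs $s\ne t$ with $Q(s,t)>0$. No other pairs contribute to $\eta_{ij}$, because $Q\ge\lambda_{ij}Q^{ij}$. Define

$$w_{st}=q(s)Q(s,t)\kappa(s,t),\qquad\xi_i(s,t)=\sum_j\lambda_{ij}\left|\frac{Q^{ij}(s,t)}{Q(s,t)}-1\right|.$$

The claim and Equation 2 give

$$g_i(\pi)\le2\sum_{s,t}w_{st}\,\xi_i(s,t).\tag{4}$$

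The weights $w_{st}$ are the same for all agents, and by Lemma 2(a) they sum to at most $2(m-1)$.

Now run the experiment at $s$. In the discounted case, independently replace its outcome by a draw from $\nu$ with probability $1-\gamma$. Let $E$ be the event that the resulting state is $t$. Then $E$ has probability $Q(s,t)$, and probability $Q^{ij}(s,t)$ given $J_i=j$. By Bayes' rule, $\xi_i(s,t)$ is the $\ell_1$ distance between the law of $J_i$ and its law given $E$. The law of $(J_1,\ldots,J_n)$ given $E$ has density at most $1/Q(s,t)$ with respect to its unconditional product law. Pinsker's inequality and Equation 1 therefore give

$$\sum_i\xi_i(s,t)^2\le2\ln\frac1{Q(s,t)}.\tag{5}$$

Applying the Cauchy–Schwarz inequality to Equation 4 and summing over agents,

$$\sum_ig_i(\pi)^2\le16(m-1)\sum_{s,t}w_{st}\ln\frac1{Q(s,t)}.$$

With discounted reward, $Q(s,t)\ge1/(2mH)$, and the result follows. With average reward, the inequality $\ln x\le x/2$ gives

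$$\ln\frac1{Q(s,t)}\le\ln D+\frac1{2DQ(s,t)}.$$

Since $\kappa\le2D$, we have $w_{st}/(2DQ(s,t))\le q(s)$. The last sum is thus at most $2(m-1)\ln D+(m-1)\le2(m-1)\ln(2D)$. □

*Example: Shared Channel.* Transmitters share a channel that is clear, congested, or down, and their horizon is $10^6$ time slots. Theorem 1 with $C\le\ln3$ bounds $\sum_ig_i^2$ by about two million. Theorem 2 bounds it by $2000$, whatever the rule by which transmissions change the state of the channel.

### 4.3 Games with Interchangeable Agents

The exceptional agents cannot be removed in general, since one can add idle agents to a two-agent counterexample. They do disappear when every agent has many copies. Call two agents *interchangeable* if they have the same actions and the same restricted policy space, and if swapping their actions swaps their rewards while leaving $T$ and all other rewards unchanged.

**Corollary 1** *Suppose that the agents are divided into classes of pairwise interchangeable agents, each class having at least $\ell$ members. Let $K$ be any applicable bound on $\sum_ig_i^2$ from Theorem 1 or 2. Then some $\pi\in\overline\Pi$ has $g_i(\pi)\le\sqrt{K/\ell}$ for every agent.*

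**Proof.** Consider the joint policies that are constant on each class. They form a compact convex set, on which members of a class have equal best-response sets and equal gaps. The fixed point argument of Lemma 1 gives a blended equilibrium in this set. There each $g_i^2$ occurs at least $\ell$ times in the sum. □

### 4.4 Games with Many Dissatisfied Agents

For a lower bound, it is not enough to find one joint policy at which many agents are influential. Many agents must be dissatisfied at *every* joint policy, including those where a few agents sacrifice their own rewards to make the state insensitive to the rest.

**Theorem 3** *For each $\gamma_0\in(0,1)$ there is a $c>0$ with the following property. Let $\gamma_0\le\gamma<1$ and $0<\epsilon\le c$, and let $b\ge1$ and $1\le L\le\sqrt H$ be integers. Then there is a discounted game with $(2L+1)^b$ states, at most $3^b$ successors per state, and blind agents with two actions each, in which every $\pi\in\overline\Pi$ leaves at least*

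$$\max\left\{cn,\;\frac{c\,b\,L^2\ln(eH/L^2)}{\epsilon^2}\right\}$$

*agents $\epsilon$-dissatisfied.*

In the construction, a group of *drivers* jointly biases a random walk. Each driver is paired with a *guesser*, who forces it to randomize. The guessers also react to the position of the walk, and this feedback holds the walk in the narrow range where it is sensitive to every driver. In that range a driver gains by committing to one action. Appendix B gives the proof.

Let $U(m,\gamma,\epsilon)$ be the smallest integer $k$ such that every discounted game with at most $m$ states and convex limitations has a joint policy with at most $k$ agents $\epsilon$-dissatisfied.

**Theorem 4** *Let $m\ge3$, $\gamma\ge\gamma_0$, and $\epsilon\le c$, and put $\Psi=\min\{H\ln m,\;m^2\ln(mH)\}$. With constants depending only on $\gamma_0$,*

$$\Omega\left(\frac{\Psi}{\epsilon^2\ln(3\min\{m,H\})}\right)\le U(m,\gamma,\epsilon)\le O\left(\frac\Psi{\epsilon^2}\right).$$

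*If $H\ge m^3$, then $U=\Theta(m^2\ln H/\epsilon^2)$. If the number of states is unrestricted but each has at most $B\ge3$ successors, the corresponding worst case is $\Theta(H\ln B/\epsilon^2)$.*

**Proof.** The upper bounds follow from Lemma 1 and Theorems 1 and 2. For the lower bounds we choose parameters in Theorem 3.

If $H\ge m^2$, take $b=1$ and $L=\lfloor(m-1)/2\rfloor\ge m/4$. This gives $\Omega(m^2\ln(eH/m^2)/\epsilon^2)$ dissatisfied agents. The general bound follows from $\ln(mH)\le3\ln m\cdot\ln(eH/m^2)$. If $H\ge m^3$, we also have $\ln(H/m^2)\ge\frac14\ln(mH)$.

If $H<m^2$, take $L=\max\{1,\lfloor\sqrt H/3\rfloor\}$. Then $L\ge\sqrt H/6$ and $2L+1\le\min\{m,3H\}$. Take $b=\lfloor\ln m/\ln(2L+1)\rfloor$, which is at least $\ln m/(2\ln(3\min\{m,H\}))$.

For the last statement, take $L=\lfloor\sqrt H\rfloor$ and $b=\lfloor\log_3B\rfloor$. □

In the last family a constant fraction of the agents is dissatisfied, so the mean gap is always $\Omega(\sqrt{H\ln B/n})$. This matches the bound on the mean gap from Theorem 1.

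The factor $\ln(2D)$ for average reward is needed as well. In a game from Theorem 3, restart with probability $1-\gamma$ at each step. Restart at a uniform state with probability $\epsilon/4$, and at $s_0$ otherwise. The new game is irreducible with $D\le4mH/\epsilon$. Its average rewards are within $\epsilon/4$ of the original discounted values, so gaps change by at most $\epsilon/2$.

### 4.5 Summary

Table 1 lists the cases in which Theorem 4 determines the order of the worst-case number of dissatisfied agents.

| Class of games | Number of $\epsilon$-dissatisfied agents |
|---|---|
| At most $B$ successors per state | $\Theta(H\ln B/\epsilon^2)$ |
| At most $m$ states, $\gamma$ fixed | $\Theta(\ln m/\epsilon^2)$ |
| At most $m$ states, $m$ fixed | $\Theta(\ln(eH)/\epsilon^2)$ |
| At most $m$ states, $H\ge m^3$ | $\Theta(m^2\ln H/\epsilon^2)$ |

Table 1: Worst cases under convex limitations, for $m,B\ge3$, $\gamma\ge\gamma_0$, and small $\epsilon$.

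## 5. Learning with Limitations

Theorems 1 and 2 hold at every blended equilibrium. They therefore apply to the limit of any convergent learning rule that steps toward restricted best-responses.

**Fact 2** *Under convex limitations, suppose that $\pi^0\in\overline\Pi$ and each agent updates by*

$$\pi_i^{t+1}=(1-\alpha_t)\pi_i^t+\alpha_t\hat\pi_i^t,\qquad\hat\pi_i^t\in\overline{\mathrm{BR}}_i(\pi^t_{-i}),$$

*where $\alpha_t\in(0,1]$ and $\sum_t\alpha_t=\infty$. If $\pi^t$ converges, its limit $\pi$ is a blended equilibrium.*

**Proof.** For $\delta>0$, let $X$ be the closed $\delta$-neighborhood of the convex hull of $\overline{\mathrm{BR}}_i(\pi_{-i})$. By compactness and the closed graph property, $\hat\pi_i^t\in X$ for all large $t$. Since $X$ is convex, each later step multiplies the distance from $\pi_i^t$ to $X$ by at most $1-\alpha_t$. So $\pi_i\in X$ for every $\delta$. □

We do not claim that these learners converge. Gradient learners, on the other hand, lack the guarantee even when they do converge.

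**Fact 3** *For every $n$, there is a two-state game with blind agents and a joint policy at which every agent is at a strict local maximum of its value and has gap at least $1/4$.*

**Proof.** Let the states and the actions be $\{0,1\}$, with $s_0=0$ and $\gamma=1/2$. The game moves to the absorbing state $1$ as soon as some agent plays $1$. Let $R_i(s,a)=(1-a_i)/4+sa_i$. If the others play $0$, an agent who plays $1$ with probability $p$ has value $(1-p)/4+p^2/(1+p)$. At $p=0$ this equals $1/4$ and has negative derivative. At $p=1$ it equals $1/2$. □

In this example every agent could change the state alone. A bound on the number of influential agents is therefore false at general joint policies, and the choice of fixed point in Section 3 matters.

## 6. Related Work

### 6.1 Game Theory

The principle that few of many independent players can be pivotal for a public outcome is due to Fudenberg, Levine, and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000). The closest use of it is by Sugaya and Wolitzky (2026). They study repeated games with independent noise in the players' actions, and show that cooperation is impossible when the channel capacity per player is much smaller than the discount rate. The ratio $HC/n$ and the division of mutual information among players both appear in their work. They use these ideas to constrain the equilibria of a game with unrestricted strategies. We use them to prove approximate existence for limited agents. We also need no noise assumption, because Equation 2 involves only deviations that the agent already plays with positive weight.

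Convexifying a large non-convex problem is the method of Starr (1969). Liu, Oudjane, and Wan (2022) use it to obtain approximate equilibria in non-convex games whose costs depend in a Hölder continuous way on an average of the actions. That structure makes each player's influence small by assumption. The relaxation in which only most players approximately best-respond was studied, for its computational complexity, by Babichenko, Papadimitriou, and Rubinstein (2016).

State aliasing is a form of imperfect recall. In extensive-form games of imperfect recall, equilibria may fail to exist (Wichardt, 2008), and even the approximate existence problem is $\Sigma_2^{\mathrm P}$-complete (Tewolde et al., 2024). The causal decision theory equilibria discussed in the latter work always exist, but they are first-order conditions of the kind considered in Fact 3.

### 6.2 Artificial Agents

The model and the question of existence come from Bowling and Veloso (2004). Later existence results for values that are not concave in the policy include those for convex Markov games (e.g., Barakat, Panageas, & Varvitsiotis, 2026), which generalize the agents' utilities rather than restrict their policies. Mean-field methods give approximate equilibria for large populations under symmetry and continuity assumptions (Saldi, Başar, & Raginsky, 2018). We know of no earlier bound on the number of agents that limitations can keep out of equilibrium in a general stochastic game.

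### 6.3 Markov Chains and Information

Theorem 2 combines several known ideas. Lemma 2(b) is in the spirit of the entrywise perturbation bounds of O'Cinneide (1993), and uses passage times as do Cho and Meyer (2000). Lemma 2(a) is a non-reversible form of Foster's (1949) theorem on effective resistances. Equation 5 is the entropy argument for the level-one inequality (see Impagliazzo, Moore, & Russell, 2014). We prove the versions that we use.

## 7. Conclusion

Convex limitations can destroy equilibria, but the number of agents they must leave substantially dissatisfied does not grow with the population. It is bounded by the capacity of the transitions times the horizon. When there are few states, it grows only with the logarithm of the horizon. Blind agents with two actions already attain both rates.

Two questions remain. When $m$ and $H$ grow together with $H<m^3$, the bounds in Theorem 4 can differ by a factor of order $\ln\min\{m,H\}$, and we do not know the exact order. Our existence proof also rests on a fixed point theorem, and gives no efficient way to reach such a joint policy. It would be useful to know in which games a decentralized learner can do so.

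## Appendix A. Proof of Lemma 2

**Proof.** Let $h_u(s)$ be the expected time to reach $u$ from $s$, with $h_u(u)=0$. Then $\kappa(s,t)=h_t(s)+h_s(t)$. The mean return time to $u$ is $1/q(u)$, so

$$(I-Q)h_u=\mathbf 1-\frac{\mathbf 1_u}{q(u)},\tag{6}$$

where $\mathbf 1_u$ is the indicator vector of $u$.

(a) Define

$$\mathcal E(f)=\frac12\sum_{s,t}q(s)Q(s,t)\big(f(t)-f(s)\big)^2=\sum_sq(s)f(s)\big((I-Q)f\big)(s).$$

The two expressions agree because $q$ is stationary. By irreducibility, $\mathcal E$ is a positive definite quadratic form on functions modulo constants. Let $f_1,\ldots,f_{m-1}$ be an orthonormal basis for it.

For $s\ne t$, take $f=h_s-h_t$. Equation 6 gives $\mathcal E(f)=f(t)-f(s)=\kappa(s,t)$. Expanding $f$ in the basis and applying the Cauchy–Schwarz inequality,

$$\kappa(s,t)^2\le\kappa(s,t)\sum_k\big(f_k(t)-f_k(s)\big)^2 .$$

Divide by $\kappa(s,t)$, multiply by $q(s)Q(s,t)$, and sum over pairs. The right side becomes $2\sum_k\mathcal E(f_k)=2(m-1)$.

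(b) Multiply Equation 6 on the left by $q'=q'Q'$. Since the rows of $Q'-Q$ sum to zero,

$$1-\frac{q'(u)}{q(u)}=\sum_{s,t}q'(s)\big(Q'(s,t)-Q(s,t)\big)\big(h_u(t)-h_u(s)\big).$$

The triangle inequality for hitting times gives $|h_u(t)-h_u(s)|\le\kappa(s,t)$. Let $M=\max_uq'(u)/q(u)$. At a maximizing state we get $M-1\le M/2$, so $M\le2$.

(c) The difference $\psi(s)-\psi(t)$ is the expected sum of $(I-Q)\psi$ along a trajectory started at $s$ and stopped just before it reaches $t$. Hence $|\psi(s)-\psi(t)|\le h_t(s)$. Exchange $s$ and $t$, and average the two bounds. □

## Appendix B. Proof of Theorem 3

**Proof.** It suffices to treat $b=1$. For larger $b$, run $b$ independent copies with disjoint sets of agents. The agents are blind, so their gaps are those of their own copy. We make no attempt to optimize constants.

**The game.** Set

$$\rho=\gamma_0^{110/(1-\gamma_0)},\qquad c=\frac{\rho^3}{3\cdot10^7},\qquad\theta=4+\ln\frac H{L^2},\qquad\beta=\frac{300\,\epsilon}{\rho L},\qquad N=\left\lfloor\frac\theta{8\beta^2}\right\rfloor .$$

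For $\epsilon\le c$, these satisfy

$$\theta\ge4,\qquad L\beta\le\frac\rho{100},\qquad6\epsilon\le\frac\rho{32},\qquad\frac\theta{16\beta^2}\le N\le\frac\theta{8\beta^2}.\tag{7}$$

There are $N$ pairs of blind agents. Pair $i$ consists of a driver with action $a_i\in\{-1,1\}$ and a guesser with action $a_i'\in\{-1,1\}$. The states are the integers from $-L$ to $L$. Play starts at $0$, and both endpoints are absorbing. Put

$$Z=\sum_ia_i,\qquad\phi(z)=\tfrac12\min\{1,e^{\beta z-\theta}\}.$$

From an interior state, the game moves up one step with probability $\phi(Z)$, moves down one step with probability $\phi(-Z)$, and otherwise stays.

Let $\sigma(\pm L)=\pm1$, and let $\sigma=0$ elsewhere. The *raw* rewards of pair $i$ are

$$a_i\big(\sigma(s)-2a_i'\big)\ \text{ for the driver},\qquad a_i'\big(a_i+\sigma(s)/2\big)\ \text{ for the guesser}.$$

The actual rewards are obtained by adding 3 and dividing by 6. We work with raw rewards, and call a pair *content* if both of its raw gaps are at most $6\epsilon$. The game is unchanged when the state and all actions are negated.

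**Values.** A joint policy is described by the mean actions $x_i=\mathbb E a_i$ and $y_i=\mathbb E a_i'$. Until the absorption time $\tau$, the state is a lazy random walk with step probabilities

$$p_\uparrow=\mathbb E\phi(Z),\qquad p_\downarrow=\mathbb E\phi(-Z).$$

Let $F_\uparrow=d^\pi(L)$, $F_\downarrow=d^\pi(-L)$, and $F=F_\uparrow-F_\downarrow$. Current actions are independent of the current state, so the raw values are

$$x_i(F-2y_i)\ \text{ for the driver},\qquad y_i(x_i+F/2)\ \text{ for the guesser}.$$

Here $F$ depends on the drivers' policies only.

The quantity $F_\uparrow$ is the expectation of $\gamma^\tau$ on the event of absorption at $L$, and similarly for $F_\downarrow$. Increasing any $x_i$ weakly increases $p_\uparrow$ and weakly decreases $p_\downarrow$. By coupling the steps, it weakly increases $F_\uparrow$ and weakly decreases $F_\downarrow$. Reflecting paths gives

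$$F_\uparrow/F_\downarrow=(p_\uparrow/p_\downarrow)^L.\tag{8}$$

Write $p_\uparrow/p_\downarrow=e^{2v}$. By the gambler's ruin formula, the expected number of actual moves before absorption is $L\tanh(Lv)/\tanh v\le L^2$, read as $L^2$ when $v=0$. One of $Z$ and $-Z$ is non-negative, so $p_\uparrow+p_\downarrow\ge e^{-\theta}/2$. Hence $\mathbb E\tau\le2L^2e^\theta\le110H$. Since $\gamma^{1/(1-\gamma)}$ increases with $\gamma$, Jensen's inequality gives

$$F_\uparrow+F_\downarrow=\mathbb E\gamma^\tau\ge\gamma^{110H}\ge\rho.\tag{9}$$

Fix a joint policy, and suppose for a contradiction that fewer than $\rho N/20$ pairs fail to be content. When a driver $i$ is under discussion, a superscript $+$ or $-$ denotes a quantity after $x_i$ has been changed to $1$ or $-1$.

**Step 1: a content pair has $|x_i+F/2|\le\rho/8$.** Suppose that $x_i+F/2>\rho/8$. The guesser would gain $(1-y_i)(x_i+F/2)$ by always playing $1$. This gain is at most $\rho/32$, so $y_i\ge3/4$. Since $F^-\le F$, the driver would gain at least $(1+x_i)(2y_i-F)$ by always playing $-1$. Both factors are at least $1/2$, and $1/4>6\epsilon$, so the pair is not content. The other sign is symmetric.

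In particular, a content pair has $|x_i|\le5/8$.

**Step 2: both $F_\uparrow$ and $F_\downarrow$ are at least $\rho/4$.** Suppose that $F>\rho/2$. By Step 1, every content pair has $x_i<-\rho/8$. Hence

$$\mathbb EZ\le-\frac{19N}{20}\cdot\frac\rho8+\frac{\rho N}{20}\le-\frac{\rho N}{16}.$$

Equation 7 gives $\beta\rho N\ge\rho/(4\beta)\ge25$. By Hoeffding's lemma,

$$\mathbb Ee^{\beta Z}\le\exp\big(\beta\,\mathbb EZ+\beta^2N/2\big)\le e^{-\beta\rho N/32}<\tfrac12 .$$

It follows that $p_\uparrow<e^{-\theta}/4$. It also follows that $\Pr(Z\le0)>1/2$, so $p_\downarrow>e^{-\theta}/4$. Equation 8 now gives $F<0$, a contradiction. By symmetry $|F|\le\rho/2$, and Equation 9 completes the step.

**Step 3: every driver has $p_\uparrow^+/p_\downarrow^+\ge e^\beta\,p_\uparrow^-/p_\downarrow^-$.** Let $Y=Z-a_i$, and first suppose that $\mathbb EY\le0$. Put $X=\beta(Y-\mathbb EY)$ and $u=\theta-\beta\,\mathbb EY\ge\theta\ge4$. Then

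$$\phi(Y\pm1)=\tfrac12\min\{1,e^{X-u\pm\beta}\}.$$

By Hoeffding's inequality and Equation 7, each of $\Pr(X>t)$ and $\Pr(X<-t)$ is at most $e^{-4t^2/u}$ for $t>0$.

Let $G$ be the event $X\le3u/4$. Since $\beta\le1\le u/4$, we have $\phi(Y+1)=e^{2\beta}\phi(Y-1)$ on $G$. The complement of $G$ contributes at most $\frac12e^{-9u/4}$ to $p_\uparrow^-=\mathbb E\phi(Y-1)$. The event $|X|\le u/2$ lies in $G$ and has probability at least $1-2e^{-u}\ge1/2$. On it, $\phi(Y-1)\ge\frac12e^{-7u/4}$. So $G$ contributes at least $\frac14e^{-7u/4}$, which exceeds $\frac12e^{-9u/4}$.

Thus $G$ accounts for at least half of $p_\uparrow^-$. As $\phi$ is non-decreasing,

$$p_\uparrow^+\ge\frac{1+e^{2\beta}}2\,p_\uparrow^-\ge e^\beta p_\uparrow^- .$$

Together with $p_\downarrow^+\le p_\downarrow^-$, this proves the claim. If $\mathbb EY>0$, the same argument applied to $-Y$ gives $p_\downarrow^-\ge e^\beta p_\downarrow^+$, and we use $p_\uparrow^+\ge p_\uparrow^-$.

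**Step 4: the contradiction.** Choose a content pair $i$, and put

$$\Delta=F^+-F^-=(F_\uparrow^+-F_\uparrow^-)+(F_\downarrow^--F_\downarrow^+).$$

Both terms are non-negative. We claim that $\Delta\ge\rho L\beta/8$. If $\Delta>\rho/8$, this follows from $L\beta\le1$. Otherwise Step 2 shows that $F_\uparrow^-$ and $F_\downarrow^+$ are at least $\rho/4-\Delta\ge\rho/8$. Equation 8 and Step 3 then give

$$L\beta\le\ln\frac{F_\uparrow^+}{F_\uparrow^-}+\ln\frac{F_\downarrow^-}{F_\downarrow^+}\le\frac{8\Delta}\rho ,$$

which proves the claim.

The driver's raw gap is at least any weighted average of the gains from its two deterministic policies. With weights $(1+x_i)/2$ and $(1-x_i)/2$, the terms in $y_i$ cancel, and the average is

$$\frac{1+x_i}2\,(F^+-F)+\frac{1-x_i}2\,(F-F^-)\;\ge\;\frac3{16}\Delta\;\ge\;\frac{3\rho L\beta}{128}\;>\;7\epsilon .$$

So the pair is not content, which is a contradiction.

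Every joint policy therefore leaves at least $\rho N/20$ agents $\epsilon$-dissatisfied. This is a fraction $\rho/40\ge c$ of the $2N$ agents. By Equation 7 it is also at least

$$\frac{\rho\,\theta}{320\,\beta^2}\ge\frac{c\,L^2\ln(eH/L^2)}{\epsilon^2}.\qquad\square$$
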